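\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,cite}
\date{}
\newcommand{\E}{{\rm E}}
\newcommand{\one}{\bm 1}

\begin{document}

\begin{flushleft}
{\Large\textbf{Cycle-to-Cycle Phase Fluctuations in Linearized Cell Networks Obey a Closed Balance Equation}}\\[4pt]
{\large A short proof of the Kori--Kawamura--Masuda formula}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Pacemaker tissues keep time more precisely than their isolated cells. Kori, Kawamura, and Masuda explained this effect with a formula for the covariance of the phases gained in one period. It holds for noisy phase oscillators linearized around a stable synchronized state whose Jacobian is diagonalizable. We give a shorter proof of the formula in this full generality, which includes directed networks and negative weights. The second moments of the phase gains obey a closed linear balance equation, and each fraction in the formula is a source term of this equation divided by a relaxation rate. The proof solves neither the stochastic equation nor the equation for the covariance of the phases. With one normalization, the balance equation also determines the answer for stable states whose Jacobian is not diagonalizable. For symmetric Jacobians, we deduce bounds on the fluctuation of each cell, recover the crossover in network size when the spectra converge, and obtain an exact average over measured ensembles of a given size.

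\section*{Author Summary}
The heartbeat and the daily rhythm of the body are generated by many noisy cells that adjust their timing to one another. Near a stable synchronized rhythm, a linear model describes this adjustment, and a known formula tells how much the progress of a cell varies from cycle to cycle. That formula was derived by summing the effect of all past noise on every pair of network modes. We show that the summation can be avoided. Cycle-to-cycle fluctuations are supplied at a constant rate and removed by coupling, and the formula expresses the balance of the two.

\section*{Introduction}
Many biological rhythms originate in populations of oscillatory cells, and their regularity is a collective property. Clay and DeHaan observed that the standard deviation (SD) of the beat interval in a cluster of $N$ heart cells falls roughly as $1/\sqrt N$ \cite{clay}. Herzog {\em et al} found that circadian clock cells are more precise in tissue than in dispersed culture \cite{herzog}.

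Early theory addressed the rhythm of the whole group \cite{needleman} and its long-time phase diffusion on directed networks \cite{mkk}. Kori, Kawamura, and Masuda \cite{kkm} then treated a single cycle of any cell in a general network. Their main result, Eq.~(16) of \cite{kkm}, expresses the covariance of the one-period phase increments of the linearized model through the eigenvalues and eigenvectors of a diagonalizable Jacobian. To prove it, they solve the stochastic equation mode by mode, evaluate a two-time correlation as a double integral over the noise history, and combine four long-time values of this correlation. Mori and Kori also used explicit mode solutions, for two oscillators with more general coupling \cite{mori13}. More general dynamical systems were considered in \cite{mori16}.

The linearized model is a multivariate Ornstein--Uhlenbeck process. Such processes are usually analyzed by solving a Lyapunov equation for the stationary covariance \cite{gardiner,gl}. Here, however, the common phase diffuses, and there is no stationary covariance of the phases.

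In this paper, we derive a Lyapunov equation for the increments themselves. Its two ingredients, the evolution of second moments and the regression formula, are standard; see Eqs.~(2.12) and (2.32) of Godr\`eche and Luck \cite{gl}. So is the solution of a Lyapunov equation in an eigenbasis \cite[Sec.~2.8]{gl}. The step that we add is to observe that the operator governing the second moments commutes with the operations that form an increment. This eliminates the covariance of the phases without computing it.

We first state the balance equation and the formula. We then draw the consequences for symmetric Jacobians and give examples. The proofs are in {\bf Methods}, whose first subsection is the entire proof of the theorem of \cite{kkm}.

\section*{Results}

\subsection*{Theory}
The model of \cite{kkm} consists of $N\ge2$ phase oscillators,
\[
 \dot\phi_i=\omega_i+\kappa\sum_{j=1}^N A_{ij}f(\phi_j-\phi_i)+\sqrt D\,\xi_i(t),
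\]
with coupling strength $\kappa>0$, noise strength $D>0$, and independent standard white noises $\xi_i$. Let $\phi_i=\Omega t+\psi_i$ be a synchronized solution without noise, with period $\tau=2\pi/\Omega>0$. Linearization in the deviations $\theta_i=\phi_i-\Omega t-\psi_i$ gives
\begin{equation}
 d\bm\theta=-\kappa L\bm\theta\,dt+\sqrt D\,d\bm W .
 \label{linear}
\end{equation}
Here $\bm W$ is a standard Brownian motion in $\mathbb R^N$. The Jacobian $L$ has zero row sums and off-diagonal entries $L_{ij}=-w_{ij}$, where $w_{ij}=A_{ij}f'(\psi_j-\psi_i)$. We impose neither symmetry nor signs on the real weights $w_{ij}$. The initial state is any random vector with finite second moments that is independent of $\bm W$.

We call $L$ {\em stable} if its eigenvalues, listed with algebraic multiplicity, satisfy
\[
 0=\lambda_1<{\rm Re}\,\lambda_2\le\dots\le{\rm Re}\,\lambda_N .
\]
In this case we put $\bm u^{(1)}=\one/\sqrt N$, where $\one=(1,\dots,1)^\top$, and let $\bm v^{(1)}$ be the real row vector with $\bm v^{(1)}L=0$ and $\bm v^{(1)}\bm u^{(1)}=1$. If $L$ is also diagonalizable, we complete these vectors to bases of right and left eigenvectors $\bm u^{(n)}$ and $\bm v^{(n)}$ with $\bm v^{(m)}\bm u^{(n)}=\delta_{mn}$. We write $V_{mn}=\bm v^{(m)}\bm v^{(n)\top}$. Transposition never involves complex conjugation.

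The quantity of interest is the matrix
\begin{equation}
 C(t)=\frac{1}{D\tau}\,
 \E\big[(\bm\theta(t+\tau)-\bm\theta(t))(\bm\theta(t+\tau)-\bm\theta(t))^\top\big]
 \label{def}
\end{equation}
and its stationary value $C=\lim_{t\to\infty}C(t)$. The scaling factor of cell $i$ is $\mu_i=C_{ii}$; an isolated cell has $\mu_i=1$. In \cite{kkm}, the SD of the period is approximated by $\sqrt{\mu_iD\tau}/\Omega$. This conversion and the linearization are modeling approximations, there as here. All of our results are exact statements about Eq.~\eqref{linear}.

Let $P=e^{-\kappa\tau L}$ be the noiseless evolution over one period.

\medskip\noindent{\bf Theorem.}
{\em
\begin{itemize}
\item[(a)] For every real matrix $L$ and all $t\ge0$,
\begin{equation}
 \dot C(t)+\kappa\big(LC(t)+C(t)L^\top\big)=\frac{2I-P-P^\top}{\tau}.
 \label{balance}
\end{equation}
\item[(b)] {\rm (Kori, Kawamura, and Masuda \cite{kkm}.)} If $L$ is stable and diagonalizable, the limit $C$ exists and
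\begin{equation}
 C_{ij}=\frac{V_{11}}{N}+\sum_{\substack{1\le m,n\le N\\ m+n>2}}
 \frac{2-e^{-\kappa\lambda_m\tau}-e^{-\kappa\lambda_n\tau}}
      {\kappa(\lambda_m+\lambda_n)\tau}\,V_{mn}u_i^{(m)}u_j^{(n)}.
 \label{main}
\end{equation}
\item[(c)] If $L$ is stable, whether diagonalizable or not, the limit $C$ exists and is the unique solution of
\begin{equation}
 \kappa\tau(LC+CL^\top)=2I-P-P^\top,\qquad
 \bm v^{(1)}C\bm v^{(1)\top}=V_{11}.
 \label{steady}
\end{equation}
\end{itemize}
}

\noindent Part (c) is an extension and is not used in the proof of (b).

\subsubsection*{Symmetric networks with bounded total weight per cell have a noise floor}
Suppose that $L$ is stable and symmetric, as it is for stable in-phase synchrony on an undirected network. Define
\[
 h(x)=\int_0^1e^{-xs}\,ds=\frac{1-e^{-x}}{x},\qquad h(0)=1 .
\]
With real orthonormal eigenvectors we have $V_{mn}=\delta_{mn}$, so Eq.~\eqref{main} reads $C=h(\kappa\tau L)$. Its diagonal entries and their mean $\langle\mu\rangle$ are
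\begin{equation}
 \mu_i=\frac1N+\sum_{n=2}^Nh(\kappa\tau\lambda_n)\big(u_i^{(n)}\big)^2,\qquad
 \langle\mu\rangle=\frac1N+\frac1N\sum_{n=2}^Nh(\kappa\tau\lambda_n).
 \label{sym}
\end{equation}
These are Eqs.~(17) and (18) of \cite{kkm}. The same spectral sum is familiar as the mean squared displacement of a bead in a Gaussian polymer network \cite{gb}.

As shown in {\bf Methods}, every cell satisfies
\begin{equation}
 \max\left\{\frac1N,\ \frac{1}{1+\kappa\tau L_{ii}}\right\}
 \le\mu_i\le\frac1N+\frac{1}{\kappa\tau\lambda_2}.
 \label{bounds}
\end{equation}
Thus $1/N\le\mu_i\le2/N$ whenever $N\le\kappa\tau\lambda_2$, which is the $1/\sqrt N$ law for $\sqrt{\mu_i}$. On the other hand, if $\kappa\tau$ and the total weight $L_{ii}=\sum_{j\ne i}w_{ij}$ stay bounded, no increase of $N$ brings $\mu_i$ to zero.

\subsubsection*{Stronger coupling postpones the crossover when symmetric spectra converge}
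Consider a sequence of stable symmetric Jacobians whose empirical eigenvalue distributions converge weakly to a probability measure $q$ on $[0,\infty)$ as $N\to\infty$. For fixed $\kappa$ and $\tau$,
\begin{equation}
 \langle\mu\rangle\to\mu_\infty=\int h(\kappa\tau\lambda)\,q(d\lambda)>0 .
 \label{limit}
\end{equation}
Following \cite{kkm}, we define the crossover point $N^*=1/\mu_\infty$ as the size at which $1/N$ reaches this floor. For fixed $q$ and $\tau$, it increases strictly with $\kappa$ unless $q$ is concentrated at zero. If $\lambda_2\ge\gamma>0$ along the sequence, then
\begin{equation}
 \lim_{\kappa\to\infty}\frac{N^*}{\kappa\tau}
 =\left(\int\frac{q(d\lambda)}{\lambda}\right)^{-1}\in(0,\infty).
 \label{cross}
\end{equation}
This is the law $N^*\propto\kappa$ of \cite{kkm}.

\subsubsection*{In symmetric networks, the average over ensembles has an exact form}
The weighted mean phase $\Phi=\sum_i\zeta_i\phi_i$, with $\sum_i\zeta_i=1$, has the scaling factor $\mu_\Phi=\sum_{i,j}\zeta_i\zeta_jC_{ij}$. Give weight $1/M$ to each of $M$ cells, and let $\overline{\mu_\Phi}$ be the average over all choices of these cells. For stable symmetric $L$ and every $1\le M\le N$,
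\begin{equation}
 \overline{\mu_\Phi}=\frac1N+\frac{N-M}{M(N-1)}\left(\langle\mu\rangle-\frac1N\right).
 \label{ensemble}
\end{equation}
For $M=N$ this gives $\mu_\Phi=1/N$, so the mean of the whole network has no floor. For fixed $M$, in the setting of Eq.~\eqref{limit}, the floor of $\overline{\mu_\Phi}$ is $\mu_\infty/M$, and the crossover point is multiplied by $M$. Equation~\eqref{ensemble} is an exact averaged version of Eq.~(26) of \cite{kkm}, which was estimated there for $1\ll M\ll N$.

\subsection*{Examples}
By part (c), a proposed covariance can be verified by substitution in Eq.~\eqref{steady}. We abbreviate $x=\kappa\tau$ and $h=h(x)$.

{\em Cells attracted to a common weighted mean.}
Let $L=I-\one\bm a$, where $\bm a$ is a real row vector with $\bm a\one=1$. Then $L$ is a projection of rank $N-1$, so it is stable and $P=I-(1-e^{-x})L$. Also $\bm v^{(1)}=\sqrt N\bm a$. Equation~\eqref{steady} becomes $LC+CL^\top=h(L+L^\top)$ with $\bm aC\bm a^\top=|\bm a|^2$. Since $L\one=0$, the solution is
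\[
 C=hI+(1-h)|\bm a|^2\,\one\one^\top .
\]
For all-to-all coupling, $a_i=1/N$, and any $M$ cells have $\mu_\Phi=h/M+(1-h)/N$. For two cells with $w_{12}=p$ and $w_{21}=1-p$, we take $\bm a=(1-p,\,p)$. These two choices give Eqs.~(28)--(31) of \cite{kkm}.

{\em Directed chain.}
Let $N=3$, with $w_{21}=w_{32}=1$ and all other weights zero. Then $L$ is stable, but its double eigenvalue $1$ has only one independent eigenvector, so Eq.~\eqref{main} does not apply. We have
\[
 P=\begin{pmatrix}1&0&0\\1-e^{-x}&e^{-x}&0\\1-(1+x)e^{-x}&xe^{-x}&e^{-x}\end{pmatrix},
\]
and substitution shows that Eq.~\eqref{steady} is solved by
\[
 C=\begin{pmatrix}1&1-h&1-2h+e^{-x}\\1-h&1&1-h\\1-2h+e^{-x}&1-h&1\end{pmatrix}.
\]
At every coupling strength, each cell of this chain has the scaling factor of an isolated cell.

\section*{Discussion}
The proof in \cite{kkm} reaches $C$ through three intermediate objects: the correlated noises of the modes, the explicit mode trajectories, and their two-time correlations. The balance equation requires none of them to be computed. It also accounts for the form of the answer. In Eq.~\eqref{main}, the numerator is the source $2I-P-P^\top$ seen by a pair of modes, and the denominator is the relaxation rate of that pair multiplied by $\tau$. Convergence from an arbitrary initial state comes from the same equation.

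The usual Lyapunov method \cite{gardiner,gl} would begin with $\kappa(LS+SL^\top)=DI$. This has no solution, because multiplication by $\bm v^{(1)}$ and $\bm v^{(1)\top}$ gives $0=DV_{11}$. One can repair the method by solving for the growing, time-dependent covariance and cancelling its growth afterwards. Equation~\eqref{balance} makes that step unnecessary: its source already vanishes on the common mode, so the only equation to solve is the one for the observable.

Identical, independent noises are not essential to the Theorem. If the noise has covariance $D\Gamma\,dt$, the same proof applies with source $(2\Gamma-P\Gamma-\Gamma P^\top)/\tau$ and $V_{mn}=\bm v^{(m)}\Gamma\bm v^{(n)\top}$. Linearity is essential to our argument, and we make no claim about phase slips or strong noise in the nonlinear model.

\section*{Methods}

\subsection*{Derivation of Eqs.~\eqref{balance} and \eqref{main}}
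Let $S(t)=\E[\bm\theta(t)\bm\theta(t)^\top]$, which is bounded on finite time intervals because Eq.~\eqref{linear} is linear. For a matrix function $X(t)$, write
\[
 \mathcal BX=\dot X+\kappa(LX+XL^\top).
\]
The expectation of It\^o's product rule,
$d(\bm\theta\bm\theta^\top)=d\bm\theta\,\bm\theta^\top+\bm\theta\,d\bm\theta^\top+DI\,dt$, is
\begin{equation}
 \mathcal BS=DI .
 \label{moment}
\end{equation}
The noise after time $t$ has mean zero and is independent of $\bm\theta(t)$. Hence the conditional mean follows the noiseless equation, and $\E[\bm\theta(t+\tau)\mid\bm\theta(t)]=P\bm\theta(t)$. Expanding Eq.~\eqref{def} therefore gives
\[
 D\tau\,C(t)=S(t+\tau)+S(t)-PS(t)-S(t)P^\top .
\]
The operator $\mathcal B$ commutes with time shifts. Since $PL=LP$, it also commutes with multiplication by $P$ on the left and by $P^\top$ on the right. By Eq.~\eqref{moment}, it sends the four terms to $DI$, $DI$, $-DP$, and $-DP^\top$. Thus $\tau\mathcal BC=2I-P-P^\top$, which proves (a).

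For (b), put $c_{mn}(t)=\bm v^{(m)}C(t)\bm v^{(n)\top}$. Multiplying Eq.~\eqref{balance} by $\bm v^{(m)}$ on the left and $\bm v^{(n)\top}$ on the right gives
\[
 \dot c_{mn}+\kappa(\lambda_m+\lambda_n)\,c_{mn}
 =\frac{2-e^{-\kappa\lambda_m\tau}-e^{-\kappa\lambda_n\tau}}{\tau}\,V_{mn}.
\]
If $m+n>2$, the rate $\kappa(\lambda_m+\lambda_n)$ has positive real part, so $c_{mn}(t)$ tends to the right-hand side divided by this rate. For $m=n=1$, Eq.~\eqref{linear} gives $d(\bm v^{(1)}\bm\theta)=\sqrt D\,\bm v^{(1)}d\bm W$, and hence
\begin{equation}
 \bm v^{(1)}C(t)\bm v^{(1)\top}=V_{11}\quad\text{for all }t .
 \label{zero}
\end{equation}
Since $\sum_m\bm u^{(m)}\bm v^{(m)}=I$, we have $C_{ij}(t)=\sum_{m,n}c_{mn}(t)u_i^{(m)}u_j^{(n)}$. With $u_i^{(1)}=1/\sqrt N$, the limit $t\to\infty$ is Eq.~\eqref{main}. \hfill$\square$

\subsection*{Jacobians that need not be diagonalizable}
We prove (c). The map $\mathcal LX=LX+XL^\top$ on $N\times N$ matrices is represented by $L\otimes I+I\otimes L$. Triangularizing $L$ shows that its eigenvalues, with multiplicity, are the $N^2$ numbers $\lambda_m+\lambda_n$. Exactly one is zero, and the others have positive real part.

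Let $U=\bm u^{(1)}\bm u^{(1)\top}$ and $H=\{X:\bm v^{(1)}X\bm v^{(1)\top}=0\}$. Since $\bm v^{(1)}U\bm v^{(1)\top}=1$, the space of real matrices is $\mathbb RU\oplus H$. We have $\mathcal LU=0$ and $\mathcal LH\subset H$, so all eigenvalues of $\mathcal L$ on $H$ have positive real part.

The source $F=(2I-P-P^\top)/\tau$ lies in $H$ because $\bm v^{(1)}P=\bm v^{(1)}$. The matrix $Y(t)=C(t)-V_{11}U$ lies in $H$ by Eq.~\eqref{zero}, whose derivation did not use diagonalizability. By (a), $\dot Y+\kappa\mathcal LY=F$. Therefore $Y(t)$ converges to the unique solution of $\kappa\mathcal LY=F$ in $H$. In terms of $C=Y+V_{11}U$, these two conditions on $Y$ are Eq.~\eqref{steady}. \hfill$\square$

\subsection*{Derivation of Eqs.~\eqref{bounds}--\eqref{cross}}
By its integral form, $h$ is positive, continuous, strictly decreasing, and convex on $[0,\infty)$. For $x>0$, the inequalities $0\le e^{-x}\le1/(1+x)$ give $1/(1+x)\le h(x)\le1/x$.

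Fix $i$ and put $p_n=(u_i^{(n)})^2$. Then $\sum_np_n=1$, $p_1=1/N$, $\sum_np_n\lambda_n=L_{ii}$, and $\mu_i=\sum_np_nh(\kappa\tau\lambda_n)$. The first term of the last sum is $1/N$, and the others add up to a number between $0$ and $1/(\kappa\tau\lambda_2)$. Jensen's inequality gives $\mu_i\ge h(\kappa\tau L_{ii})\ge1/(1+\kappa\tau L_{ii})$. This proves Eq.~\eqref{bounds}.

By Eq.~\eqref{sym}, $\langle\mu\rangle$ is the integral of the bounded continuous function $h(\kappa\tau\lambda)$ against the empirical eigenvalue distribution. Weak convergence gives Eq.~\eqref{limit}. For each $\lambda>0$ the integrand decreases strictly with $\kappa$, which gives the monotonicity of $N^*$. If $\lambda_2\ge\gamma$, the empirical mass of $[0,\gamma)$ is $1/N$, so $q$ is supported in $[\gamma,\infty)$. By monotone convergence,
\[
 \kappa\tau\mu_\infty=\int\frac{1-e^{-\kappa\tau\lambda}}{\lambda}\,q(d\lambda)
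 \longrightarrow\int\frac{q(d\lambda)}{\lambda}\in(0,1/\gamma]\qquad(\kappa\to\infty),
\]
which is Eq.~\eqref{cross}. \hfill$\square$

\subsection*{Derivation of Eq.~\eqref{ensemble}}
Since $C=h(\kappa\tau L)$ and $L\one=0$, we have $C\one=\one$. The entries of $C$ thus sum to $N$. The diagonal entries have mean $\langle\mu\rangle$, so the off-diagonal entries have mean $(1-\langle\mu\rangle)/(N-1)$. An ensemble of size $M$ selects $M$ diagonal and $M(M-1)$ off-diagonal entries, each with weight $1/M^2$. Over all ensembles, entries of the same kind are selected equally often. Hence
\[
 \overline{\mu_\Phi}=\frac{\langle\mu\rangle}{M}+\frac{M-1}{M}\cdot\frac{1-\langle\mu\rangle}{N-1},
\]
which rearranges to Eq.~\eqref{ensemble}. \hfill$\square$

\begin{thebibliography}{10}

\bibitem{clay}
Clay JR, DeHaan RL (1979) Fluctuations in interbeat interval in rhythmic heart-cell clusters. Biophys J 28: 377.

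\bibitem{herzog}
Herzog ED, Aton SJ, Numano R, Sakaki Y, Tei H (2004) Temporal precision in the mammalian circadian system: a reliable clock from less reliable neurons. J Biol Rhythms 19: 35.

\bibitem{needleman}
Needleman DJ, Tiesinga PHE, Sejnowski TJ (2001) Collective enhancement of precision in networks of coupled oscillators. Physica D 155: 324.

\bibitem{mkk}
Masuda N, Kawamura Y, Kori H (2010) Collective fluctuations in networks of noisy components. New J Phys 12: 093007. arXiv:0911.5013.

\bibitem{kkm}
Kori H, Kawamura Y, Masuda N (2012) Structure of cell networks critically determines oscillation regularity. J Theor Biol 297: 61. Equation numbers refer to arXiv:1108.4790.

\bibitem{mori13}
Mori F, Kori H (2013) Period variability of coupled noisy oscillators. Phys Rev E 87: 030901(R). arXiv:1302.1344.

\bibitem{mori16}
Mori F, Mikhailov AS (2016) Precision of collective oscillations in complex dynamical systems with noise. Phys Rev E 93: 062206.

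\bibitem{gardiner}
Gardiner CW (1985) Handbook of Stochastic Methods, 2nd edition. Berlin: Springer.

\bibitem{gl}
Godr\`eche C, Luck JM (2019) Characterising the nonequilibrium stationary states of Ornstein--Uhlenbeck processes. J Phys A 52: 035002. arXiv:1807.00694.

\bibitem{gb}
Gurtovenko AA, Blumen A (2005) Generalized Gaussian structures: models for polymer systems with complex topologies. Adv Polym Sci 182: 171.

\end{thebibliography}

\end{document}
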